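\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\RER}{R^{\mathrm{ER}}_n}
\newcommand{\GW}{\mathrm{GW}}
\allowdisplaybreaks

\begin{document}

\title{A Fifth-Power Threshold in Fixed-Length Lossy Compression of Sparse Degree-Balanced Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strong communities shorten the lossless description of a sparse network. We ask whether they also shorten a coarse, lossy description. We consider the stochastic block model (SBM) on $n$ nodes with a fixed number of communities, positive connection rates, the same expected degree $d>1$ in every community, and second eigenvalue of modulus $\lambda$. We compare its optimal fixed-length codes under Hamming distortion with those of the Erd\H{o}s--R\'enyi (ER) graph of the same degree. The answer is governed by $d\lambda^5$, and not by the Kesten--Stigum parameter $d\lambda^2$. If $d\lambda^5<1$, the communities save only $o(n)$ bits at every distortion level close enough to the maximum. If $d\lambda^5\ge e$, they save $\Omega(n)$ bits at every fixed level strictly between zero and the maximum. As $d\to\infty$, the boundary between the two behaviours converges to $d\lambda^5=e^{4/5}$.
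\end{abstract}

\section{Introduction}

A common way to compress a network is to find its communities and then describe the edges relative to them. When storage is scarce, only a small fraction of the edges can be reproduced, and the community labels may cost more than they save. The encoder can then choose which edges to keep, however, and it might use that freedom to exploit the communities in a cheaper way. This paper asks when some such strategy succeeds, no matter how few edges are kept.

Lossless compression of the stochastic block model (SBM) was studied by Abbe \cite{Abbe}. Universal codes were given by Bhatt et al.\ \cite{Bhatt} and, for general sparse graphs, by Delgosha and Anantharam \cite{DA}. At bounded average degree $d$, the leading $n\log n$ term of the entropy is that of an Erd\H{o}s--R\'enyi (ER) graph, and communities can affect only the term of order $n$. Coja-Oghlan et al.\ \cite{CKPZ} computed this term for symmetric disassortative models and tied it to community detection. Detection is possible above the Kesten--Stigum threshold $d\lambda^2=1$, where $\lambda$ is the second eigenvalue of the model \cite{AS}. For two symmetric communities below this threshold, the SBM is contiguous to the ER graph \cite{MNS}.

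Less is known about lossy compression. The works \cite{Lynn,Lindstrom} compress random walks on a network rather than its edges. The closest work to ours is that of Wafula, Vippathalla, Coon and Badiu \cite{WVCB}. They found the Hamming rate-distortion function of the ER graph, and that of the SBM when the labels are known at both ends. For unknown labels, their result leaves a remainder $O(n)$. In a sparse graph, this remainder is as large as the whole effect of the communities.

We resolve the term of order $n$ far enough to answer the question above for fixed-length codes, in models with positive connection rates and equal expected degrees. Let $t$ be the fraction of the edges that must be reproduced. If $d\lambda^5<1$ and $t$ is small, the optimal code length equals the ER value up to $o(n)$. This can happen with $d\lambda^2$ arbitrarily large. If $d\lambda^5\ge e$, there is a saving of order $n$ for every $t\in(0,1)$. For large $d$, the transition occurs at $d\lambda^5=e^{4/5}+o(1)$. As a by-product, we exhibit an SBM for which fixed-length codes miss the rate-distortion function of \cite{WVCB} by order $n$. We know of no earlier appearance of this threshold.

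The proofs borrow several ideas. Hiding trees in sparse random graphs was studied by Massouli\'e, Stephan and Towsley \cite{MST}. The exponential message-passing rule behind the constant $e$ is adapted from the hidden-clique algorithm of Deshpande and Montanari \cite{DM}; see also \cite{HWX}. We also use the blowing-up method \cite{Marton}, the comparison inequality for random-cluster measures \cite{Grimmett}, and Talagrand's device of combining a second-moment bound with an overlap estimate and concentration \cite{TalBook}.

\section{Preliminaries}

Logarithms are natural. A graph $F$ is identified with its edge set. It has $|F|$ edges and $v(F)$ vertices, and the Hamming distortion between $G$ and $\hat G$ is $|G\triangle\hat G|$. The \emph{$r$-ball} of a vertex is the union of the paths of length at most $r$ that start there. The \emph{cycle rank} $\rk(F)$ is the least number of edges whose removal leaves a forest. We call $F$ \emph{$u$-sparse} if every vertex set $U$ spans at most $(1+1/u)|U|$ edges.

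A \emph{thread} is a path, possibly with coinciding ends, whose interior vertices have degree two. A connected graph with minimum degree at least two, $v$ vertices and $v+j$ edges is a cycle if $j=0$, and otherwise splits into at most $3j$ threads.

The constants $C,c>0$ may change from line to line. They depend only on the model and on the parameters $\kappa,\theta,\eta$ fixed at the start of a proof. Any other dependence is shown by a subscript.

\subsection{Erd\H{o}s--R\'enyi Graph Model}

Put $m=dn/2$ and $N=\binom n2$. The empty graph has distortion about $m$, so we write the distortion level as $D=(1-t)m$ with $t\in(0,1)$. By \cite{WVCB}, the rate-distortion function of $\mathcal G(n,d/n)$ is $N[h_2(d/n)-h_2(D/N)]$, where $h_2$ is the binary entropy. Up to $o(n)$, this equals
\begin{equation}\label{eq:ER}
\RER(t)=m\Big[t\log\frac nd+t+(1-t)\log(1-t)\Big].
\end{equation}

\subsection{Sparse Stochastic Block Model}

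Throughout, $(\mathbf X,G)\sim\mathrm{SBM}(n,\mathbf p,\mathbf Q/n)$. The labels $X_1,\dots,X_n\in[k]$ are i.i.d.\ with law $\mathbf p$. Given the labels, each pair $e=\{i,j\}$ is an edge independently with probability $q_e/n$, where $q_e=q_{X_iX_j}$. We assume that $\mathbf p$ and the symmetric matrix $\mathbf Q=(q_{aa'})$ are fixed, have positive entries, and satisfy
\begin{equation}\label{eq:balanced}
\sum_{a'}q_{aa'}p_{a'}=d>1\qquad\text{for every }a\in[k].
\end{equation}

The matrix $T_{aa'}=q_{aa'}p_{a'}/d$ is stochastic and reversible. Let $\lambda\in[0,1)$ be the second largest modulus of its eigenvalues. The spectral decomposition shows that
\begin{equation}\label{eq:K}
K_j(a,a'):=\frac{(T^j)_{aa'}}{p_{a'}}-1\qquad\text{satisfies}\qquad |K_j(a,a')|\le\frac{\lambda^j}{p_{\min}}.
\end{equation}
We write $\GW$ for the Galton--Watson tree with Poisson$(d)$ offspring, truncated at the depth under consideration.

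\begin{Lemma}\label{lem:typ}
There are sets $\mathcal T_n$ of ``typical'' pairs with $\PP((\mathbf X,G)\in\mathcal T_n)\to1$ such that every sequence $(\mathbf x,g)\in\mathcal T_n$ has the following properties.
\begin{itemize}
\item[(T1)] The label frequencies tend to $\mathbf p$, and $\big||g|-m\big|\le n^{2/3}$.
\item[(T2)] For each $r$ and $a$, the unlabelled $r$-ball of a uniform vertex with label $a$ converges in law to $\GW$. There are $o(n)$ cycles of length at most $r$.
\item[(T3)] For each integer $u\ge1$ and all large $n$, every subgraph with at most $cu^{-2}d^{-u}n$ vertices is $u$-sparse.
\end{itemize}
\end{Lemma}

\begin{proof}
By a diagonal argument, it suffices to treat each $r$ and $u$ separately. Properties (T1) and (T2) are standard \cite{BJR}; by \eqref{eq:balanced}, the unlabelled limit tree is $\GW$ for every root label.

For (T3), a minimal vertex set violating $u$-sparsity induces a connected graph with minimum degree at least two, $v$ vertices and $v+j$ edges, where $j>v/u$. Counting pairings of half-edges and summing over degree sequences, the number of such graphs on $[n]$ is at most
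\[
\frac{n^v}{v!}\,(2v+2j-1)!!\;\frac{v^{2j}}{2^v(2j)!}\le n^v(Cu^2v)^j .
\]
By \eqref{eq:balanced} applied to a spanning tree, each is present with probability at most $(d/n)^{v-1}(C/n)^{j+1}$. The expected number present is therefore at most $(Cu^2d^uv/n)^j$. For small $c$, the sum over $v\le cu^{-2}d^{-u}n$ and $j>v/u$ tends to zero by dominated convergence.
\end{proof}

We use two concentration inequalities for a graph $Y$ with independent edges, each of probability at most $C/n$. First, if changing one edge changes $f$ by at most one, Freedman's inequality \cite{Freedman} gives
\begin{equation}\label{eq:freedman}
\PP(|f(Y)-\E f(Y)|\ge y)\le2\exp\big(-y^2/(Cn+y)\big).
\end{equation}
Second, suppose that $\PP(Y\in\mathcal A)\,\PP(Y\in\mathcal B)>e^{-y^2/4}$. By Talagrand's convex distance inequality \cite{Tal}, there is $g'\in\mathcal A$ such that, for every nonnegative vector $\pi$, some $g\in\mathcal B$ satisfies
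\begin{equation}\label{eq:talagrand}
\sum_{e\in g\triangle g'}\pi_e\le y\|\pi\|_2 .
\end{equation}

\subsection{Fixed-Length Lossy Codes}

We use the excess-distortion criterion \cite{KV}. Let $M_n(t)$ be the least size of a set $\mathcal C$ of graphs on $[n]$ such that
\[
\PP\Big(\min_{\hat g\in\mathcal C}|G\triangle\hat g|\le(1-t)m\Big)\ge\frac12 .
\]
No side information is given, and the codewords may contain false edges. Our proofs are unchanged if $1/2$ is replaced by any constant in $(0,1)$. The \emph{saving per node} is
\[
S_n(t)=\frac{\RER(t)-\log M_n(t)}{n}.
\]

\begin{Lemma}\label{lem:coding}
Let $\Pi$ be a distribution on graphs with at most $tm$ edges, and let
\[
\Phi(g)=\sum_{H\subseteq g}\Pi(H)\,(n/d)^{|H|}.
\]
If $\PP(\Phi(G)\ge e^{\gamma n})\to1$, then $\liminf_n S_n(t)\ge\gamma$. In particular, $\liminf_nS_n(t)\ge0$ always holds.
\end{Lemma}

\begin{proof}
Let $m_2=\lceil tm+n^{2/3}\rceil$. Draw $H\sim\Pi$ and add uniformly random edges until there are $m_2$ in total. Under (T1), the result meets the distortion constraint whenever it is contained in $G$. Given $G$, this has probability
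\[
\sum_{H\subseteq G}\Pi(H)\prod_{i=|H|}^{m_2-1}\frac{|G|-i}{N-i}
\ \ge\ \prod_{i=0}^{m_2-1}\frac{|G|-i}{N-i}\sum_{H\subseteq G}\Pi(H)\Big(\frac N{|G|}\Big)^{|H|}
= e^{-\RER(t)+o(n)}\,\Phi(G).
\]
Hence $e^{\RER(t)-\gamma n+o(n)}$ independent codewords suffice. For the last claim, let $\Pi$ be concentrated on the empty graph.
\end{proof}

\section{Optimal Code Length of the Sparse SBM}

Both theorems concern the model of Section II-B. The first identifies the optimal code length at high distortion.

\begin{Theorem}[No saving at high distortion]\label{thm:converse}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $d\lambda^5<1$;
\item[(b)] $d\lambda^5\le e^{4\kappa/5}$ for some $\kappa\in(0,1)$, and $d\ge d_0(\kappa)$, where $d_0$ depends on $\kappa$ alone.
\end{enumerate}
Then there is $t_0>0$ such that, for every $t\in(0,t_0]$,
\[
\log M_n(t)=\RER(t)+o(n).
\]
\end{Theorem}
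\begin{proof}
See Section~\ref{sec:converse}.
\end{proof}

\begin{Theorem}[Saving at every distortion]\label{thm:direct}
Suppose that $d>e$ and
\[
d\lambda^5>\exp\Big(\frac{4\log d}{5\log d-1}\Big),
\]
which holds in particular when $d\lambda^5\ge e$. Then $\liminf_nS_n(t)>0$ for every $t\in(0,1)$.
\end{Theorem}
\begin{proof}
See Section~\ref{sec:direct}.
\end{proof}

The two conditions meet as the degree grows. Given $\delta>0$ and $d$ large in terms of $\delta$ alone, communities help at every distortion if $d\lambda^5\ge e^{4/5}+\delta$, and they do not if $d\lambda^5\le e^{4/5}-\delta$.

The proofs use the function
\begin{equation}\label{eq:psi}
\psi(\beta)=\Big(\frac2{\log\beta}+\frac1{\log d}\Big)^{-1},\qquad\text{for which}\qquad
\log d-5\psi\big(\sqrt{de^{-\kappa}}\big)=\frac{4\kappa\log d}{5\log d-\kappa}.
\end{equation}

\begin{Remark}
Here is an informal account of the exponent. Our code picks $\epsilon^2n$ roots in one community and grows trees of height $h$ from them, with $\epsilon n$ leaves in total. It then joins leaves by paths of length $u$. This costs about $\epsilon^2n$ nats and earns about $\epsilon n\lambda^{2h+u}$. The paths exist only if $d^u\gtrsim1/\epsilon$. The trees are cheap only if they branch at a rate below about $\sqrt d$, which forces $h\approx2u$. The earnings exceed the cost when $\lambda^{5u}>d^{-u}$.
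\end{Remark}

\begin{Remark}
Theorem~\ref{thm:converse} cannot in general extend to all $t$. In the proof of Lemma~\ref{lem:coding}, draw instead a label vector from $\mathbf p$, and then $m_2$ edges with probability proportional to $\prod q_e$. The inequality of arithmetic and geometric means gives
\[
\liminf_nS_n(t)\ge\frac{td}2\sum_{a,a'}p_ap_{a'}\frac{q_{aa'}}d\log\frac{q_{aa'}}d+\sum_ap_a\log p_a .
\]
Take two equal communities with $q_{11}=q_{22}=120$ and $q_{12}=60$, so that $d\lambda^2=10$ and $d\lambda^5=10/27$. The saving is positive for $t\ge0.28$, and it vanishes for $t\le t_0$.
\end{Remark}

\begin{Remark}
Let $R_G(D)=\min\{I(G;\hat G):\E|G\triangle\hat G|\le D\}$ be the function studied in \cite{WVCB}. In the example above, the conditional formula of \cite[Theorem 1]{WVCB} with water level $90/n$, together with $R_G\le R_{G|\mathbf X}+n\log2$, gives $R_G(5m/6)\le\frac m6\log\frac nd-0.4n$ for large $n$. Since $R_G$ is convex and $R_G(m)=0$, we get
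\[
R_G((1-t)m)\le\RER(t)-2tn\qquad\text{for }t\le1/6.
\]
By Theorem~\ref{thm:converse}, for small $t$ every fixed-length code is longer than $R_G$ by order $n$. The reason is that $R_G$ permits time-sharing between a long description and an empty one.
\end{Remark}

\section{Proofs of Theorem~\ref{thm:converse} and Theorem~\ref{thm:direct}}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{sec:converse}

Let $\beta=\sqrt d$ in case (a) and $\beta=\sqrt{de^{-\kappa}}$ in case (b). By \eqref{eq:psi}, we can fix $\theta$ with $\lambda<\theta<e^{-\psi(\beta)}$. For a graph $H$, let
\[
Z(H)=\E\prod_{e\in H}\frac{q_e}d ,
\]
where the expectation is over the labels. This is the factor by which $H$ is more likely to occur in the SBM than in the ER graph.

We need three lemmas. The first bounds $Z$ in terms of percolation. The second counts paths in a sparse graph of slow growth. The third shows that trees of fast growth can be detected. Write $F_\theta$ for the subgraph that keeps each edge of $F$ independently with probability $\theta$.

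\begin{Lemma}\label{lem:Z}
If $u\ge C$ and $F$ is $u$-sparse with no cycle of length at most $u$, then $\log Z(F)\le Ce^{-cu}\,\E\rk(F_\theta)$.
\end{Lemma}

\begin{proof}
Expand $Z(F)=\sum_{F'\subseteq F}\E\prod_{ij\in F'}K_1(X_i,X_j)$. A term vanishes if $F'$ has a leaf. Otherwise $F'$ splits into at most $3\rk(F')$ threads, and averaging over the interior of a thread of length $j$ produces $K_j$. By \eqref{eq:K}, the term is at most $p_{\min}^{-3\rk(F')}\,\PP(F'\subseteq F_\lambda)$. A graph of cycle rank $s$ has at most $2^{3s}$ leafless subgraphs, since they are unions of threads of its 2-core. Hence
\[
Z(F)\le\E\,C_1^{\rk(F_\lambda)},\qquad C_1=(2/p_{\min})^3 .
\]

By sparsity and the assumption on cycles, every nonempty leafless subgraph of $F$ has a thread of length at least $u/3$. Any $F'\subseteq F$ can therefore be built by successively adding pendant edges and such threads. Exactly $\rk(F')$ of these threads raise the cycle rank. After percolation, only these can raise it, and only if they survive entirely. Taking $\theta'=(\lambda+\theta)/2$ and percolating in two stages, we get
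\[
Z(F)\le\E\,z^{\rk(F_{\theta'})},\qquad z=1+C_1(\lambda/\theta')^{u/3}.
\]

By convexity, the logarithm of the right-hand side is at most $(\log z)\,\E'\rk$, where $\E'$ refers to the law of $F_{\theta'}$ tilted by $z^{\rk}$. Under the tilted law, each edge is present with conditional probability at most $z\theta'\le\theta$, given all other edges. This law is thus stochastically dominated by that of $F_\theta$. Since $\rk$ is increasing, the lemma follows.
\end{proof}

\begin{Lemma}\label{lem:paths}
Let $b\ge10$ and $r\ge1$ be integers, let $u=br$ and $\ell=bu$, and let $1<\beta_1\le d$. Suppose that $F$ is $u$-sparse and that each vertex starts at most $\beta_1^r$ paths of length $r$. Then one can delete at most $C_bd^{-u}v(F)$ vertices so that at most $C_b\,v(F)\,e^{\psi(\beta_1)(\ell+11u)}$ paths of length $\ell$ remain.
\end{Lemma}

\begin{proof}
By the max-flow min-cut theorem, as in Hakimi's orientation theorem \cite{Hakimi}, there are weights $y\ge0$ on directed edges with $y(vw)+y(wv)=1$ and $\sum_wy(vw)\le1+1/u$. Summing over the non-backtracking continuations $e'$ of a directed edge $e$ gives
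\begin{equation}\label{eq:flow}
\sum_{e'}y(e')\le y(e)+1/u .
\end{equation}
Call $e$ \emph{low} if $y(e)\le1/b$, and \emph{high} if its reverse is low. Inequality \eqref{eq:flow} has two consequences.

First, each vertex starts at most $C_b$ paths of any given length $j\le\ell$ with no low edge. Indeed, the sum of $y(\text{last edge})$ over these paths grows by a factor of at most $1+b/u$ per step, so there are at most $2be^{b^2}$ of them. By reversal, the same bound holds for paths with no high edge that end at a given vertex.

Second, along any path, a high edge that comes after a low edge comes at least $(1-2/b)u=(b-2)r$ steps later.

Consider the paths with no high edge and with length in $\{r,2r,\dots,\ell\}$. There are at most $C_bv(F)$ of them. Delete every vertex that starts more than $d^u$ of them. This deletes at most $C_bd^{-u}v(F)$ vertices.

Cut each remaining path of length $\ell$ into $b^2$ blocks of length $r$. Mark a block L if it contains a low edge and H if it contains a high edge; a block may get both marks or neither. There are $4^{b^2}$ markings, so we may fix one. The empty marking contributes at most $C_bv(F)$ paths.

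Otherwise, divide the marked blocks into groups by cutting wherever a block marked L is followed, as the next marked block, by one marked H. Let $s$ be the number of groups. Each cut contains at least $b-3$ unmarked blocks, so $s\le2b$. Within a group, no block after the first L block is marked H. In particular, each group has at most one doubly marked block, and the total number of marks is at most
\[
b^2-(s-1)(b-3)+s\le b^2+b-s(b-4).
\]

We now count the paths in two ways. Traverse the path forwards if L is the rarer mark, and backwards otherwise. A block with the rarer mark can be chosen in at most $\beta_1^r$ ways, and any other block in at most $C_b$ ways. This gives at most $C_bv(F)e^{E_1}$ paths, where
\[
E_1=\tfrac r2\big(b^2+b-s(b-4)\big)\log\beta_1 .
\]
Alternatively, traverse the path forwards. In each group, the first L block has at most $d^r$ choices. The rest of the group has no high edge, so it has at most $d^u$ choices. All other blocks have no low edge. This gives at most $C_bv(F)e^{E_2}$ paths, where $E_2=sr(b+1)\log d$. Finally,
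\[
\frac{\min(E_1,E_2)}{\psi(\beta_1)}\le\frac{2E_1}{\log\beta_1}+\frac{E_2}{\log d}=r(b^2+b+5s)\le\ell+11u.\qedhere
\]
\end{proof}

For a finite rooted tree $\tau$, let $N_j(\tau)$ be the number of vertices at depth $j$. Form $\tau^t$ by giving every vertex of $\tau$ an independent Poisson$((1-t)d)$ number of extra children, each the root of an independent copy of $\GW$.

\begin{Lemma}\label{lem:tree}
For all small $t$, there are functions $\zeta_r\ge0$, $r\ge1$, of the first $r$ generations of a rooted tree such that, for all $\tau$ and all $s\ge1$,
\[
\zeta_r(\tau)\le C^rv(\tau),\qquad \E\,\zeta_r(\GW)^s\le C_s,\qquad \E\,\zeta_r(\tau^t)\ge c\,\beta^{-r}N_r(\tau).
\]
The constants do not depend on $r$, $t$ or $\tau$.
\end{Lemma}

\begin{proof}
\emph{Case (a).} With $N_{-1}=0$, let
\[
\zeta_r=d^{-r/2}\Big|\sum_{j=0}^r(td)^{r-j}(N_j-dN_{j-1})\Big| .
\]
The first bound is clear. In $\GW$, the variable $N_j$ is conditionally Poisson$(dN_{j-1})$, so $N_j-dN_{j-1}$ has $L^s$ norm at most $C_sd^{j/2}$. This gives the second bound when $t\sqrt d\le1/2$. In $\tau^t$, the mean of $N_j-dN_{j-1}$ is $N_j(\tau)-tdN_{j-1}(\tau)$. The mean of the sum telescopes to $N_r(\tau)$, which gives the third bound.

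\emph{Case (b).} Let $\alpha=e^{\kappa/2}$, so that $\beta=\sqrt d/\alpha$, and let $\mathcal N$ be a standard normal variable. The function $f_0(x)=e^{x-1}$ satisfies $\E f_0(\mathcal N)^2=1$ and
\[
\inf_y\big[\E f_0(\mathcal N+y)-\alpha y\big]=\alpha\big(\tfrac12-\log\alpha\big)>0 .
\]
Replace $f_0$ by its tangent line beyond a sufficiently large point. This gives a positive, convex, Lipschitz function $f$, depending only on $\kappa$, with $f(0)=1/e$ and
\begin{equation}\label{eq:f}
\E f(\mathcal N)^2<1,\qquad\inf_y\big[\E f(\mathcal N+y)-\alpha y\big]>0 .
\end{equation}
Let $\tau_w$ denote the subtree at a child $w$ of the root. Define $\xi_0=0$ and
\[
\xi_{r+1}(\tau)=\frac1{\sigma_r\sqrt d}\Big(\sum_wf(\xi_r(\tau_w))-d\,\E f(\bar\xi_r)\Big),\qquad
\bar\xi_r=\xi_r(\GW),\quad\sigma_r^2=\E f(\bar\xi_r)^2 .
\]
Put $\zeta_r=f(\xi_r)$. Jensen's inequality gives $\sigma_r\ge1/e$, and the first bound follows by induction.

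The variable $\bar\xi_{r+1}$ is a centred compound Poisson variable of variance one. For $s\ge2$, its $s$-th cumulant is $d^{1-s/2}\sigma_r^{-s}\E f(\bar\xi_r)^s$. For even $s\ge4$, this is at most $(A_0d^{-1/4})^s(1+\E\bar\xi_r^s)$, where $A_0$ depends only on $f$. Take $d\ge(2A_0)^4$. Then $\E\bar\xi_{r+1}^s$ is at most $\frac12(1+\E\bar\xi_r^s)$ plus a polynomial in the cumulants of order at most $s-2$. By induction on $s$, every moment is bounded uniformly in $r$ and $d$. This proves the second bound.

It also shows that the cumulants of order three and higher vanish as $d\to\infty$. So $\bar\xi_r$ converges to $\mathcal N$ in law and with all moments, uniformly in $r\ge1$. By \eqref{eq:f}, for $d\ge d_0(\kappa)$ and all $r\ge0$,
\[
\sigma_r\le1,\qquad\E f(\bar\xi_{r+1}+y)\ge\alpha y+c\quad\text{for all }y.
\]
Now write
\[
\xi_{r+1}(\tau^t)=\xi'+\frac1{\sigma_r\sqrt d}\sum_w\zeta_r(\tau_w^t),
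\]
where $w$ runs over the children of the root in $\tau$. The variable $\xi'$ is independent of the sum. It is distributed as $\bar\xi_{r+1}$ with a Poisson$(td)$ number of children omitted, so the two can be coupled with $\E|\xi'-\bar\xi_{r+1}|\le t\sqrt d$. For small $t$, it follows that $\E f(\xi'+y)\ge\alpha y$ for all $y$. Hence $\E\zeta_{r+1}(\tau^t)\ge\beta^{-1}\sum_w\E\zeta_r(\tau^t_w)$, and the third bound follows from $\zeta_0=1/e$.
\end{proof}

\textbf{Reduction to a single subgraph:}
By Lemma~\ref{lem:coding}, only the lower bound on $M_n(t)$ remains. Let $m_1=\lceil tm-n^{2/3}\rceil$. We shall show that, for small $t$,
\begin{equation}\label{eq:key}
\max_{|H|=m_1}\PP\big(H\subseteq G,\ (\mathbf X,G)\in\mathcal T_n\big)\le e^{-\RER(t)+o(n)} .
\end{equation}

To see that this suffices, suppose that a codeword $\hat g$ is within distance $(1-t)m$ of a typical $G$. Then $|\hat g\cap G|-|\hat g\setminus G|\ge m_1$. So $|\hat g|=m_1+j$ for some $j\ge0$, and $G$ contains one of the $\binom{m_1+j}{\lfloor j/2\rfloor}$ subgraphs of $\hat g$ with $m_1+\lceil j/2\rceil$ edges. If $j\le n/\sqrt{\log n}$, the binomial coefficient is $e^{o(n)}$ and \eqref{eq:key} applies. For larger $j$, the probability is at most $2^{m_1+j}(C/n)^{m_1+j/2}\le e^{-\RER(t)}$. Each codeword therefore covers typical probability at most $e^{-\RER(t)+o(n)}$, which proves the theorem.

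Given labels $\mathbf x$, let $Y$ have independent edges with probabilities $(1-t)q_e/n$. For $(\mathbf x,g)\in\mathcal T_n$ with $g\supseteq H$,
\[
\PP(G=g\mid\mathbf x)=\PP(H\cup Y=g)\,(1-t)^{-|g\setminus H|}e^{-tm+o(n)}\prod_{e\in H}\frac{q_e}n .
\]
So the probability in \eqref{eq:key} is at most $e^{-\RER(t)+o(n)}Z(H)\max_{\mathbf x}\PP((\mathbf x,H\cup Y)\in\mathcal T_n)$.

Suppose that \eqref{eq:key} fails. Then, along a subsequence, there are graphs $H$, labels $\mathbf x$ and a number $0<\gamma\le Ct$ with
\begin{equation}\label{eq:contra}
\frac1n\log Z(H)\to\gamma,\qquad\PP\big((\mathbf x,H\cup Y)\in\mathcal T_n\big)\ge e^{-\gamma n}.
\end{equation}
In particular, $H$ is contained in a typical graph. We derive a contradiction in four steps.

We first choose a large integer $b$, then take $t$ small in terms of $b$, and finally let $n\to\infty$. Define the integers $r,u,\ell$ and the number $\beta_1$ by
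\begin{equation}\label{eq:scales}
d^{-2(b+1)(r+1)}<\gamma\le d^{-2(b+1)r},\qquad u=br,\qquad\ell=bu,\qquad\beta_1=\beta d^{2/b}.
\end{equation}
Since $\gamma\le Ct$, making $t$ small makes $r$ as large as we wish. Constants $C$ without a subscript do not depend on $b$, so $C^r=\gamma^{-O(1/b)}$.

\textbf{Step 1: $H\cup Y$ is close to a typical graph.}
Apply \eqref{eq:freedman} to the Hamming distance from $H\cup Y$ to $\{g:(\mathbf x,g)\in\mathcal T_n\}$. By \eqref{eq:contra}, this distance is zero with probability at least $e^{-\gamma n}$. It is therefore at most $C\sqrt\gamma\,n$ with probability tending to one.

\textbf{Step 2: the large components of $H$ have few vertices.}
For $\mathbf z\in\mathbb C^k$ with $\|\mathbf z\|_\infty\le1/2$, let $\varphi_a(\mathbf z)$ be the limiting average, over vertices $v$ with label $a$, of $\prod_wz_{x_w}$. The product runs over the component of $v$ in $H$. The limit exists along a further subsequence, and it is 1-Lipschitz.

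For $|z|\le1/2$, let $f_a(z)$ be the limiting expected average, over the same vertices, of $z^{\text{component size}}$ in $H\cup Y$. A vertex with label $a$ has asymptotically a Poisson$((1-t)dT_{aa'})$ number of $Y$-neighbours with label $a'$, each of them uniform. Exploring the component as a branching process of components of $H$ gives
\begin{equation}\label{eq:gf}
f_a(z)=\varphi_a\Big(\big(z\,e^{(1-t)d\,[(Tf(z))_{a'}-1]}\big)_{a'\in[k]}\Big).
\end{equation}

Let $\Gamma_y$ be the generating function of the total size of a Poisson$(y)$ branching process, so that $\Gamma_y(z)=ze^{y(\Gamma_y(z)-1)}$. Changing one edge changes $\sum_vz^{\text{component size}}$ by at most $2$. Step 1 and (T2) thus give $|f_a(z)-\Gamma_d(z)|\le C\sqrt\gamma$.

For $|w|\le e^{-2d}/2$, put $z=we^{(1-t)d(1-\Gamma_{td}(w))}$. Then $|z|\le1/2$. Moreover, $\Gamma_d(z)=\Gamma_{td}(w)$, since both sides are analytic and solve the same equation near $w=0$. Substituting in \eqref{eq:gf} yields
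\[
|\varphi_a(w,\dots,w)-\Gamma_{td}(w)|\le C\sqrt\gamma .
\]
By Cauchy's estimate, the coefficients of $w^j$ differ by at most $C^j\sqrt\gamma$. The coefficients of $\Gamma_{td}$ sum to one, and the $j$-th is at most $(etd)^{j-1}$. So the limiting fraction of vertices in components of $H$ with more than $L$ vertices is at most $C^L\sqrt\gamma+(Ct)^L$. For $L=\lceil\log\gamma/\log t\rceil$, this is at most $\gamma^{1/2-o(1)}$, where $o(1)$ refers to $t\to0$.

Let $F$ be the union of these components, with one edge removed from each cycle of length at most $\ell$. Since $\sqrt\gamma\le d^{-u-r}$, we have $v(F)\le cu^{-2}d^{-u}n$ for small $t$. By (T3), $F$ is $u$-sparse.

By (T2), only $o(n)$ edges were removed, and removing $o(n)$ more turns the other components of $H$ into trees. Each removal decreases $\log Z$ by at most $C$, and trees have $Z=1$. Hence
\begin{equation}\label{eq:ZF}
\log Z(F)\ge\gamma n-o(n).
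\end{equation}

\textbf{Step 3: few vertices of $H$ have fast growth.}
Call a vertex \emph{crowded} if its $2r$-ball is not a tree or has more than $d^{3r}$ vertices. The size of the first $2r$ generations of $\GW$ has $L^s$ norm at most $C_sd^{2r}$. Take $s$ large in terms of $b$. By Markov's inequality and (T2), a typical graph has at most $\gamma n$ crowded vertices. In any subgraph of a typical graph, it follows that
\begin{equation}\label{eq:nbhd}
\#\{\text{vertices within distance $r$ of }U\}\le d^{3r}|U|+\gamma n\qquad\text{for every vertex set }U .
\end{equation}

Call a vertex \emph{anomalous} if its $r$-ball is a tree with $\zeta_r\ge d^{r/b}$. By the moment bound in Lemma~\ref{lem:tree}, a typical graph likewise has at most $\gamma n$ anomalous vertices.

Call $v$ \emph{fast} if it is not crowded in $H$ and its $r$-ball $\tau$ in $H$ has $N_r(\tau)>\beta_1^r$. We claim that there are at most $C^r\gamma n$ fast vertices.

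For a fast vertex, Lemma~\ref{lem:tree} gives $\E\zeta_r(\tau^t)\ge cd^{2r/b}\ge2d^{r/b}$. Both $\zeta_r(\tau^t)$ and the size of $\tau^t$ up to depth $r$ have second moment at most $C^r$. We apply the Paley--Zygmund inequality to the first and Markov's inequality to the second. This gives a constant $A$, independent of $b$, such that with probability at least $3A^{-r}$ the root of $\tau^t$ is anomalous and its $r$-ball has at most $A^r$ vertices.

We next compare $\tau^t$ with the $r$-ball of $v$ in $H\cup Y$. As $n\to\infty$, each vertex of $\tau$ gains a Poisson$((1-t)d)$ number of $Y$-neighbours, which are independent and uniform given their labels. Ball sizes are tight in $H$ by (T2), and hence also in $H\cup Y$. The balls hanging from these neighbours are therefore asymptotically disjoint and independent, and each is distributed as the ball of a uniform vertex with the same label.

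By Step 1 and \eqref{eq:nbhd}, all but $C^r\sqrt\gamma\,n$ vertices have the same $r$-ball in $H\cup Y$ as in a typical graph. Each hanging ball is thus within total variation distance $C^r\sqrt\gamma$ of $\GW$. On average there are at most $d^{3r+1}$ of them, so for large $b$ the total error is below $A^{-r}$. For every fast $v$, we obtain
\begin{equation}\label{eq:one}
\PP\big(v\text{ is anomalous in }H\cup Y\text{ and its $r$-ball has at most $A^r$ vertices}\big)\ge2A^{-r}.
\end{equation}

Now reveal $Y$ in $\lceil16A^r\gamma n\rceil$ rounds. Let $U$ be the set of vertices found in earlier rounds, and let $U'$ be the set of vertices within $H$-distance $r$ of $U$. In each round, choose a fast vertex $v\notin U'$. Explore its $r$-ball in $H\cup Y$ one pair at a time, and stop if more than $A^r$ vertices are found. The round succeeds if the exploration finishes and $v$ is anomalous. By \eqref{eq:nbhd}, $|U'|\le C^r\gamma n$ throughout. If the number of fast vertices exceeds this bound, all rounds can be carried out.

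Condition on the earlier rounds, and obtain $Y'$ from $Y$ by resampling the pairs already revealed. Then $Y'$ has the unconditional law of $Y$. Every revealed pair meets $U$, and every revealed edge lies inside $U$. So if the $r$-ball of $v$ in $H\cup Y'$ avoids $U$, it is also the $r$-ball of $v$ in $H\cup Y$. To reach $U$, the exploration in $H\cup Y'$ must find a $Y'$-edge into $U'$. This has probability at most $C^r\gamma\le A^{-r}$. By \eqref{eq:one}, each round succeeds with conditional probability at least $A^{-r}$.

By the Chernoff bound, $H\cup Y$ then has at least $8\gamma n$ anomalous vertices, except with probability at most $e^{-2\gamma n}$. This contradicts \eqref{eq:contra} and proves the claim.

\textbf{Step 4: conclusion.}
Delete from $F$ the vertices that are crowded in $H$ or fast. Lemma~\ref{lem:paths} applies to what remains. It deletes at most $C_bd^{-2u}n\le C^r\gamma n$ further vertices. By \eqref{eq:nbhd} and (T3) with $u=1$, at most $C^r\gamma n$ edges meet a deleted vertex.

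As $b\to\infty$, the quantity $\log\theta+(1+11/b)\psi(\beta_1)$ tends to $\log\theta+\psi(\beta)<0$. So for large $b$, and then large $r$, the expected number of remaining paths of length $\ell$ that survive in $F_\theta$ is at most
\[
C_b\,n\,\theta^\ell e^{\psi(\beta_1)(\ell+11u)}\le C_b\,n\,e^{-cb^2r}\le\gamma n .
\]
Every cycle of $F$ contains a path of length $\ell$. Hence $F_\theta$ becomes a forest once we remove the edges at deleted vertices and one edge from each surviving path. This shows that $\E\rk(F_\theta)\le C^r\gamma n$.

Lemma~\ref{lem:Z} and \eqref{eq:ZF} now give $\gamma\le C^re^{-cbr}\gamma$. Since $C$ and $c$ do not depend on $b$, this is false for large $b$. Thus \eqref{eq:key} holds, and Theorem~\ref{thm:converse} is proved.

\subsection{Proof of Theorem~\ref{thm:direct}}\label{sec:direct}

By \eqref{eq:psi} with $\kappa=1$, we can fix $\eta>0$ such that $\rho=\sqrt{de^{-1-7\eta}}$ and $d_1=de^{-2\eta}$ satisfy $\rho>1$ and
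\[
\delta:=1-\Big(\frac2{\log\rho}+\frac1{\log d_1}\Big)\log\frac1\lambda>0 .
\]
Let $h$ be a large integer, let $\epsilon=\rho^{-h}$, and let $u$ be the least even integer with $d_1^u\ge1/\epsilon$. Then $u$ is of order $h$, and
\begin{equation}\label{eq:gain}
\lambda^{2h+u}\ge c\,\epsilon^{1-\delta}.
\end{equation}
Put $s_i=\lfloor\epsilon^2\rho^in\rfloor$ for $0\le i\le h$, and $J=\lfloor\epsilon n/u\rfloor$.

\textbf{The code:}
A \emph{scaffold} $\omega$ consists of the following data:
\begin{itemize}
\item disjoint \emph{layers} $V_0,\dots,V_h\subseteq[n]$ with $|V_i|=s_i$;
\item a parent in $V_{i-1}$ for each vertex of $V_i$, $i\ge1$;
\item a list of $J$ \emph{links} $(v_0,\dots,v_u)$ with $v_0,v_u\in V_h$, where the $J(u-1)$ interior vertices are distinct and lie outside the layers.
\end{itemize}
The parent edges and the link edges form a graph $H_\omega$ with $E=\sum_{i\ge1}s_i+Ju$ edges. Both $E$ and the number of vertices used are at most $C\epsilon n$, so $E\le tm$ for large $h$. The number of scaffolds is at most
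\[
\Xi=\prod_{i=0}^h\frac{n^{s_i}}{s_i!}\ \prod_{i=1}^hs_{i-1}^{s_i}\ \big(s_h^2n^{u-1}\big)^J .
\]

Let $j=\lceil C_2\epsilon^2n\rceil$, where the constant $C_2\ge1$ is chosen below. Let $\Pi$ be the law of $H_\omega\setminus R$, where $\omega$ is a uniform scaffold and $R$ is a uniform set of $j$ of its edges. We show that $\Phi(G)\ge e^{\epsilon^2n}$ with probability tending to one. The theorem then follows from Lemma~\ref{lem:coding}. From now on, we condition on labels $\mathbf x$ whose frequencies tend to $\mathbf p$.

\textbf{First moment:}
Since $2h+u$ is even, $\sum_ap_aK_{2h+u}(a,a)=\operatorname{tr}T^{2h+u}-1\ge\lambda^{2h+u}$. Fix a label $a_0$ with $K_{2h+u}(a_0,a_0)\ge\lambda^{2h+u}$, and let $\nu_i(a)=(T^i)_{a_0a}$. Fix integers $s_{i,a}$ by rounding $s_i\nu_i(a)$ so that $\sum_as_{i,a}=s_i$. Call a scaffold \emph{aligned} if each $V_i$ has exactly $s_{i,a}$ vertices with label $a$. Let $\mathsf N(g)$ be the number of aligned scaffolds with $H_\omega\subseteq g$.

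A \emph{relaxed} scaffold is defined like an aligned one, except that the interior vertices of its links are arbitrary elements of $[n]$. Its weight is the product of $q_e/n$ over all parent edges and link steps. Let $W$ be the total weight, and let $\mu$ be the normalised measure. Under $\mu$, the layers are uniform subject to their label counts. Given the layers, all parents and links are independent.

The three kinds of choices contribute to $W$ as follows.
\begin{itemize}
\item By Stirling's formula, the number of choices of layers is at least
\[
e^{-C\epsilon^2n}\prod_i\frac{n^{s_i}}{s_i!}\prod_a\big(p_a/\nu_i(a)\big)^{s_{i,a}} .
\]
\item The possible parents of a vertex of $V_i$ with label $a$ have total weight $(1+o(1))\,\frac{ds_{i-1}}n\cdot\frac{\nu_i(a)}{p_a}$.
\item The choices for one link have total weight $(1+o(1))s_h^2n^{u-1}(d/n)^u$ times
\[
\sum_{a,a'}\nu_h(a)\nu_h(a')\big(1+K_u(a,a')\big)=1+K_{2h+u}(a_0,a_0),
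\]
where the equality follows from reversibility.
\end{itemize}
The ratios $\nu_i(a)/p_a$ cancel for $i\ge1$, and the layer $V_0$ leaves the factor $p_{a_0}^{s_0}\ge e^{-C\epsilon^2n}$. Therefore
\begin{equation}\label{eq:first}
W\ge\Xi\,(d/n)^E\big(1+\lambda^{2h+u}\big)^Je^{-C\epsilon^2n}.
\end{equation}

Reveal the at most $\epsilon n$ interior vertices one at a time under $\mu$. Since $\mathbf Q$ has positive entries, each takes any given value with conditional probability at most $C/n$. It therefore hits a vertex already used with probability at most $C\epsilon$. It follows that
\begin{equation}\label{eq:EN}
\E\,\mathsf N(G)\ge e^{-C\epsilon^2n}\,W .
\end{equation}

\textbf{Probability of containing a given graph:}
For an edge set $F$, let $\mu(F)$ be the $\mu$-probability that $\omega$ is a scaffold and $F\subseteq H_\omega$. We claim that, for large $h$,
\begin{equation}\label{eq:spread}
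\mu(F)\le\prod_{e\in F}\frac{q_e}{dn}\ \sum_{\mathcal L}\Big(\frac C{u\epsilon}\Big)^{|\mathcal L|}\prod_{\tau}C\epsilon\,v(\tau)\,(e^\eta\rho)^{v(\tau)} .
\end{equation}
Here $\mathcal L$ ranges over the sets of edge-disjoint threads of length $u$ in $F$ such that removing their edges and interior vertices leaves a forest $F_0$. The last product is over the components $\tau$ of $F_0$, including single vertices.

To prove this, assign to each vertex of $F$ a \emph{type}, which is either a layer or an interior position $1,\dots,u-1$ of a link. The types divide $F$ into parent edges and \emph{fragments}, the maximal pieces of links contained in $F$. We bound the probability of a given assignment by a product of factors.

A vertex with label $a$ is placed in $V_i$ with conditional probability at most $(1+C\epsilon)s_i\nu_i(a)/(np_a)$. It chooses a given parent with probability $(1+o(1))q_ep_a/(ds_{i-1}\nu_i(a))$. So a layer vertex whose parent edge $e$ lies in $F$ contributes at most $e^\eta\rho\,q_e/(dn)$. Any other vertex of $V_i$, which we call a \emph{top}, contributes at most $C\epsilon\rho^{i-h}$.

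A link equals a given sequence with probability at most $Cs_h^{-2}n^{1-u}\prod(q_e/d)$. Averaging this product over an unspecified stretch of the link gives a bounded factor, by \eqref{eq:K}. Each fragment can lie in any of the $J$ links. Hence a fragment with $i\in\{0,1,2\}$ ends in $V_h$ contributes $\prod q_e/(dn)$ over its edges, times
\[
C\,\frac Jn\Big(\frac n{s_h}\Big)^i\le\frac{C\epsilon^{1-i}}u .
\]

Let $\mathcal L$ be the set of fragments with $i=2$, each of which has two possible directions. A component $\tau$ of $F_0$ is of one of two kinds. It may be a fragment with $i=0$, which has at most $2u$ type assignments. Otherwise, it is a tree of parent edges with a single top, with fragments having $i=1$ attached. Its types are then determined by the choice of the top, the layer of the top, and the directions of the attached fragments. There are at most $v(\tau)$ choices of the top. The sum over its layer is geometric, and each attached fragment contributes $2C/u\le1$. This proves \eqref{eq:spread}.

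\textbf{Second moment:}
Let $\pi_e(g)$ be the fraction of the scaffolds counted by $\mathsf N(g)$ that contain $e$, with $\pi=0$ if there are none. Then $\|\pi\|_2^2$ is the mean of $|H_\omega\cap H_{\omega'}|$ over pairs of these scaffolds. Using Jensen's inequality and then summing over the possible intersections $F$, we get
\[
\E\big[\mathsf N^2e^{\eta\|\pi\|_2^2}\big]\le W^2\sum_F\mu(F)^2\prod_{e\in F}\frac{e^\eta n}{q_e},
\]
where only graphs with $v(F)\le C\epsilon n$ contribute.

A graph $F$ has at most $2|F|$ threads of length $u$, so $\sum_{\mathcal L}(\eta/2)^{|\mathcal L|}\le e^{\eta|F|}$. Applying the Cauchy--Schwarz inequality to \eqref{eq:spread}, we bound the sum over $F$ by
\[
\sum_{F_0,\mathcal L}\ \prod_{e\in F}\frac{q_e}{d_1dn}\ \Big(\frac C{u^2\epsilon^2}\Big)^{|\mathcal L|}\prod_\tau C\epsilon^2v(\tau)^2(e^\eta\rho)^{2v(\tau)} .
\]

Fix $F_0$. The threads of length $u$ between two given vertices have total edge weight at most $Cd_1^{-u}/n\le C\epsilon/n$. Since $v(F_0)\le C\epsilon n$, for large $h$ the sum over $\mathcal L$ contributes at most
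\[
\exp\Big(\frac{Cv(F_0)^2}{u^2\epsilon n}\Big)\le e^{\eta v(F_0)} .
\]
By Cayley's formula and \eqref{eq:balanced}, the sum of $\prod q_e/(dn)$ over all trees with $v$ vertices in $[n]$ is at most $ne^{\eta v}v^{v-2}/v!\le nv^{-2}e^{(1+\eta)v}$. The sum over forests is at most the exponential of the sum over trees, and so it is at most
\[
\exp\Big(C\epsilon^2n\sum_{v\ge1}\big(e^{1+6\eta}\rho^2/d\big)^v\Big)=\exp\Big(C\epsilon^2n\sum_{v\ge1}e^{-\eta v}\Big).
\]
Together with \eqref{eq:EN}, this gives $\E[\mathsf N^2e^{\eta\|\pi\|_2^2}]\le e^{C\epsilon^2n}(\E\mathsf N)^2$.

Consider the set
\[
\mathcal A=\big\{g:\ \mathsf N(g)\ge\tfrac12\E\mathsf N,\quad\|\pi(g)\|_2^2\le C_3\epsilon^2n,\quad|g|\le dn\big\}.
\]
By the Paley--Zygmund inequality, the first condition holds with probability at least $e^{-C\epsilon^2n}$. By Markov's inequality, the probability that the first holds and the second fails is at most $4e^{(C-\eta C_3)\epsilon^2n}$. The third fails with probability at most $e^{-cn}$. For a large constant $C_3$ and large $h$, we conclude that $\PP(G\in\mathcal A)\ge e^{-C\epsilon^2n}$.

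\textbf{From small probability to high probability:}
Let $\mathcal B=\{g:\Phi(g)<e^{\epsilon^2n}\}$, and suppose that $\PP(G\in\mathcal B)\ge e^{-\epsilon^2n}$. Apply \eqref{eq:talagrand} with $y=C\epsilon\sqrt n$. It gives $g'\in\mathcal A$ and $g\in\mathcal B$ with
\[
\sum_{e\notin g}\pi_e(g')\le C\epsilon^2n .
\]
The constant here does not depend on $C_2$, so we may choose $C_2$ to make the right-hand side at most $j/2$. By Markov's inequality, at least $\E\mathsf N/4$ scaffolds $\omega$ satisfy $H_\omega\subseteq g'$ and $|H_\omega\setminus g|\le j$. For each of them, fix a set $R\subseteq H_\omega$ of $j$ edges with $H_\omega\setminus R\subseteq g$.

We now rewire $R$ to obtain many pairs $(\omega',R')$ with $H_{\omega'}\setminus R'=H_\omega\setminus R$. Suppose that $R$ has $j_0$ edges that are parent edges or end edges of links. For each of these, choose a new parent or a new end, in at least $s_0\ge cj$ ways. For $1\le i\le u-2$, suppose that $R$ has $j_i$ edges between link positions $i$ and $i+1$, and rematch their endpoints in any of the $j_i!$ ways. List the new links in the order of their vertices $v_1$. The number of pairs obtained is at least
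\[
(cj)^{j_0}\prod_{i\ge1}j_i!\ \ge\ \frac{c^j\,j!}{u^j}\ \ge\ \Big(\frac{cj}u\Big)^j .
\]

The pair $(\omega',R')$ and the set $R\subseteq g'$ together determine $\omega$. Each pair therefore arises at most $\binom{\lfloor dn\rfloor}j$ times, and
\[
\Phi(g)\ \ge\ \Big(\frac nd\Big)^{E-j}\,\frac{\E\mathsf N}4\cdot\frac{(cj/u)^j}{\Xi\binom Ej\binom{\lfloor dn\rfloor}j}.
\]
Using \eqref{eq:gain}, \eqref{eq:first} and \eqref{eq:EN}, we obtain
\[
\log\Phi(g)\ \ge\ J\log\big(1+\lambda^{2h+u}\big)-Ch\epsilon^2n\ \ge\ \Big(\frac{c\rho^{\delta h}}h-Ch\Big)\epsilon^2n .
\]
For large $h$, this exceeds $\epsilon^2n$, which contradicts $g\in\mathcal B$. Hence $\PP(G\in\mathcal B)<e^{-\epsilon^2n}$. Lemma~\ref{lem:coding} gives $\liminf_nS_n(t)\ge\epsilon^2>0$, and Theorem~\ref{thm:direct} is proved.

\section{Conclusion and Future Work}

For sparse block models with positive connection rates and equal expected degrees, we studied whether communities shorten fixed-length lossy codes at every distortion level. They do when $d\lambda^5\ge e$. When $d\lambda^5<1$, they give no saving of order $n$ at high distortion, however far the model lies above the Kesten--Stigum threshold. The critical value of $d\lambda^5$ tends to $e^{4/5}$ as the degree grows.

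At a fixed degree, our two conditions leave a gap, and we have not determined the exact threshold. The gap comes from the growth rate at which a tree planted in $\GW$ becomes detectable, which our arguments locate sharply only for large $d$. We have also not identified the largest admissible $t_0$ in Theorem~\ref{thm:converse}. Finally, the codes of Theorem~\ref{thm:direct} are obtained by random coding, and it remains open whether a saving at every distortion can be achieved in polynomial time.

\end{document}
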